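# Invariant minimizers from cluster points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let an amenable group act linearly on a vector space. A theorem of Orbanz says that averaging over Følner sets turns a minimizer of an invariant convex function into an invariant minimizer, if the closed convex hull of its orbit is compact. We give a self-contained proof of about one page. It needs no invariant means, no measures on the vector space, and no fixed-point, barycenter or vector integration theorem. One observation about cluster points shows both that the averages exist and that their limits are invariant. Two clauses of the original statement are false in the generality claimed. We give counterexamples, prove corrected clauses, and recover the original wording in the usual spaces. Everything else is proved as stated, under weaker hypotheses.

## 1 Introduction

Suppose a group $\mathbb G$ acts linearly on a topological vector space $X$, and leaves a convex, lower semi-continuous (lsc) function $f$ unchanged. We would like to pass from an arbitrary minimizer of $f$ to one that is fixed by $\mathbb G$. Orbanz [8, Theorem 6] shows how to do so if $\mathbb G$ is amenable, and applies the result to hypothesis tests, kernel mean embeddings and optimal couplings. Our purpose is to prove that theorem by elementary means. This section explains the idea. Earlier proofs, and what we owe to them, are discussed in Section 5.

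**Problem sketch.** Let $\Pi(x)$ be the closed convex hull of the orbit of $x$. Since $f\le f(x)$ on $\Pi(x)$, it suffices to find an invariant element in this set. The candidates are limits of averages of $\phi x$, where $\phi$ runs through a large, almost invariant subset of $\mathbb G$. There are two things to show: that the averages exist as elements of $X$, and that their limits are invariant. The proof in [8] lifts both questions to the space of Radon probability measures on the orbit closure, takes a limit there, and returns to $X$ by Choquet theory.

**Approach.** We stay in $\Pi(x)$. Recall that $z$ is a **cluster point** of a sequence $(z_k)$ if each neighborhood of $z$ contains $z_k$ for infinitely many $k$. A sequence in a compact set has a cluster point in that set. For any continuous real-valued function $h$,

$$
z\text{ is a cluster point of }(z_k)\ \text{ and }\ h(z_k)\to c
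\qquad\Longrightarrow\qquad h(z)=c. \tag{1}
$$

Applied to Riemann sums, (1) produces the averages. Applied to the averages, it gives invariance, as in the classical argument of Markov and Kakutani. The only input from functional analysis is that continuous linear functionals separate points, which is already needed to define the averages uniquely.

**Result summary.** Theorem 1 contains parts (i) and (iii) of [8, Theorem 6] in full. It requires only separate continuity of the action, and less than local convexity of $X$. Part (ii) of the original cannot be proved as printed, for two reasons (Proposition 4):

- It asserts that the averages exist at every point $x$. That can fail if $X$ is incomplete. We prove existence under a condition that holds whenever $\Pi(x)$ is compact, which is the case treated by the proof in [8].
- It asserts that a *subsequence* of the averages converges if $\Pi(x)$ is compact. That can fail even for $\mathbb G=\mathbb Z$. We prove that a *subnet* converges, and that the limit of every convergent subnet has the asserted properties.

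Corollary 2 recovers both clauses exactly as printed in a class of settings that includes Banach spaces, weak\* duals of separable Banach spaces, and probability measures on Polish spaces.

## 2 Notation and terminology

Let $X$ be a real topological vector space, and $X'$ the set of its continuous linear functionals. We always assume that $X'$ **separates points**: if $\ell(a)=\ell(b)$ for all $\ell\in X'$, then $a=b$. This makes $X$ Hausdorff, and it holds in the locally convex Hausdorff spaces considered in [8]. Closed convex hulls are denoted $\overline{\mathrm{co}}$.

A function $g:K\to\mathbb R\cup\{\infty\}$ on a convex set is called **linear** if
$$g(\lambda a+(1-\lambda)b)=\lambda g(a)+(1-\lambda)g(b)\qquad\text{for }a,b\in K\text{ and }0<\lambda<1.$$

**Convention.** As in [8], a group is **nice** if it is locally compact and Polish. We write $|\cdot|$ for its left Haar measure, and fix a metric that generates its topology.

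*Actions.* An action of $\mathbb G$ on $X$ is **linear** if each map $z\mapsto\phi z$ is linear. It is **separately continuous** if all maps $z\mapsto\phi z$ and $\phi\mapsto\phi z$ are continuous. The jointly continuous actions of [8] are a special case. For $A\subset\mathbb G$ we write $A(x):=\{\phi x\mid\phi\in A\}$. The set of invariant elements is
$$X_{\mathbb G}:=\{z\in X\mid \phi z=z\text{ for all }\phi\in\mathbb G\}.$$

## 3 Averages and invariant elements

### 3.1. Følner averages

A **Følner sequence** consists of compact sets $\mathbf A_n\subset\mathbb G$ of positive measure with

$$
\frac{|\psi\mathbf A_n\,\triangle\,\mathbf A_n|}{|\mathbf A_n|}\;\xrightarrow{n\to\infty}\;0\qquad\text{for each }\psi\in\mathbb G. \tag{2}
$$

The definition in [8, (12)], applied to the compact set $\{\psi\}$, gives $|\mathbf A_n\cap\psi\mathbf A_n|/|\mathbf A_n|\to1$. That is (2), since $|\psi\mathbf A_n|=|\mathbf A_n|$.

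The **Følner average** $\mathbf F_n(x)$ is the weak integral $|\mathbf A_n|^{-1}\int_{\mathbf A_n}\phi x\,|d\phi|$. In other words, it is an element of $X$ that satisfies

$$
\ell(\mathbf F_n(x))=\frac1{|\mathbf A_n|}\int_{\mathbf A_n}\ell(\phi x)\,|d\phi|\qquad\text{for all }\ell\in X'. \tag{3}
$$

There is at most one such element, because $X'$ separates points.

### 3.2. The optimality theorem

The **orbitope** of $x$ is the set $\Pi(x):=\overline{\mathrm{co}}\,\mathbb G(x)$, see [8, 11].

**Theorem 1.** *Consider a linear, separately continuous action on $X$ of a nice group $\mathbb G$ with Følner sequence $(\mathbf A_n)$, and let $x\in X$.*

*(i) If $\Pi(x)$ is compact, there is an $\bar x\in\Pi(x)\cap X_{\mathbb G}$ such that*

$$
f(\bar x)\le\sup_{\phi\in\mathbb G}f(\phi x)\qquad\text{for all convex lsc }f:\Pi(x)\to\mathbb R\cup\{\infty\}. \tag{4}
$$

*(ii) The average $\mathbf F_n(x)$ exists and lies in $\Pi(x)$ whenever $\overline{\mathrm{co}}\,\mathbf A_n(x)$ is compact. If $\Pi(x)$ is compact, this is the case for all $n$, the sequence $(\mathbf F_n(x))$ has a cluster point, and each of its cluster points $\bar x$ lies in $\Pi(x)\cap X_{\mathbb G}$ and satisfies (4). Thus a subnet converges to such an element. If $\Pi(x)$ is also sequentially compact, a subsequence does.*

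*(iii) $X_{\mathbb G}$ is a closed linear subspace. Let $K\subset X$ be non-empty, compact, convex and $\mathbb G$-invariant, and let $g:K\to\mathbb R\cup\{\infty\}$ be convex, lsc and $\mathbb G$-invariant. Then*

$$
\min_{K}g=\min_{K\cap X_{\mathbb G}}g. \tag{5}
$$

*If $g$ is linear, the first minimum is attained at an extreme point of $K$, and the second at an extreme point of $K\cap X_{\mathbb G}$.*

*Proof.* See Appendix A. ∎

## 4 Integrals and subsequences

This section explains how part (ii) relates to the wording in [8]. Nothing in it is used to prove Theorem 1.

### 4.1. Where the original wording holds

Consider the following property of a closed convex set $M\subset X$:

$$
\text{each compact }C\subset M\text{ is sequentially compact, and }\overline{\mathrm{co}}\,C\text{ is compact.} \tag{6}
$$

**Corollary 2.** *In Theorem 1, let $x$ lie in a closed, convex, $\mathbb G$-invariant set $M$ that satisfies (6). Then $\mathbf F_n(x)$ exists for every $n$. If $\Pi(x)$ is compact, some subsequence of $(\mathbf F_n(x))$ has a limit $\bar x\in\Pi(x)\cap X_{\mathbb G}$, and this limit satisfies (4).*

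*Proof.* The set $\mathbf A_n(x)\subset M$ is a continuous image of $\mathbf A_n$, and hence compact. By (6), so is its closed convex hull. If $\Pi(x)\subset M$ is compact, (6) makes it sequentially compact. Now apply Theorem 1(ii). ∎

Standard compactness theorems, all of which can be found in [1], supply (6):

**Fact 3.** *Property (6) holds if $M$ is*

- *a completely metrizable locally convex space (Mazur);*
- *a Banach space in its weak topology (Eberlein–Šmulian and Krein–Šmulian);*
- *the dual of a separable Banach space in its weak\* topology (weak\* compact sets are bounded, and closed balls are weak\* compact and metrizable);*
- *the set of probability measures on a Polish space, in the space of finite signed measures with the topology induced by bounded continuous functions (Prokhorov's theorem and metrizability of convergence in distribution).*

The last three cases cover, respectively, the applications in [8] to mean embeddings, to the Hunt–Stein theorem, and to invariant couplings.

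### 4.2. Where it fails

Both examples below satisfy all hypotheses of [8, Theorem 6]. In particular, the spaces are locally convex Hausdorff, and the actions are linear and jointly continuous.

**Proposition 4.** *(i) There is an action of $\mathbb R$ on a normed space, and a point $x$, such that for $\mathbf A_n=[0,n]$ none of the averages $\mathbf F_n(x)$ exists.*

*(ii) Every countably infinite amenable group has an action on a complete locally convex space, and a point $x$ with compact orbitope, such that $(\mathbf F_n(x))$ has no convergent subsequence for any choice of Følner sequence.*

*Proof.* See Appendix B. ∎

The additional conditions in Theorem 1(ii) can therefore not be dropped. The subsequence in [8, Appendix B] is extracted from a compact set of probability measures, and such a set need not be sequentially compact.

## 5 Related work

*Fixed points.* That amenable groups have fixed points in compact convex sets is due to Day [4]; see Rickert [9] for locally compact groups. The usual proof starts from an invariant mean, converts it into an invariant measure, and takes the barycenter [2, Appendix G]. A recent use of this route is [12, Section 2], where the Riesz and Hahn–Banach theorems place an invariant measure in the closed convex hull of an orbit. Applying a fixed-point theorem to sublevel sets is an idea that Orbanz [8] traces to Le Cam's treatment of the Hunt–Stein theorem [7]. We use it in steps 3° and 4° of Appendix A.

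*The original proof.* The formulation in terms of orbitopes and Følner averages is due to Orbanz. His proof and ours compare as follows.

| Claim | Tools in [8, Appendix B] | Tools in Appendix A |
|---|---|---|
| The averages exist | Radon image measures, existence of barycenters | Riemann sums and (1) |
| There is an invariant limit | Compactness of a set of Radon measures, invariance of the limit measure and of its barycenter | The Følner property and (1) |
| Inequality (4) | Affine minorants, Jensen's inequality, Bauer's principle, Milman's theorem | One sublevel set |
| Extreme minimizers exist | Bauer's principle | Successive minimization |

*Direct averaging.* The closest earlier argument, and the shortest we know, is the proof of the Markov–Kakutani theorem [6] with Følner sets in place of intervals. It is well known, and is sketched for countable groups in the introduction of [8]. Step 2° is that argument, and for discrete groups we claim no new idea. For other groups, it has to be combined with an existence theorem for weak integrals, such as [10, Theorem 3.27], whose proof separates convex sets in $\mathbb R^m$ and then intersects over all finite sets of functionals. Our saving over this route is to remove that theorem: the observation (1), which is needed for invariance anyway, also constructs the integral. Approximating vector integrals by Riemann sums is itself classical, see the exercises in [10, Chapter 3].

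*Extreme points.* Step 5° is the familiar lexicographic form of the Krein–Milman argument, included to keep the proof self-contained. Some such step is unavoidable. For the trivial group and $g=0$, the last claim of Theorem 1 says that every non-empty compact convex set has an extreme point.

*Proposition 4(ii)* adapts a device from the theory of invariant means. Chou [3] uses disjoint Følner sets to show that averages have many distinct cluster points; see also Hopfensperger [5].

## Appendix A. Proofs for Section 3

*Proof of Theorem 1.*

**1° The averages exist.** Fix $n$, and suppose $\overline{\mathrm{co}}\,\mathbf A_n(x)$ is compact. For each $k$, partition the compact metric space $\mathbf A_n$ into finitely many non-empty Borel sets $B_{kj}$ of diameter at most $1/k$, and pick $\phi_{kj}\in B_{kj}$. The convex combinations

$$
s_k:=\sum_j\frac{|B_{kj}|}{|\mathbf A_n|}\,\phi_{kj}x
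$$

have a cluster point $s\in\overline{\mathrm{co}}\,\mathbf A_n(x)\subset\Pi(x)$. For each $\ell\in X'$, the function $\phi\mapsto\ell(\phi x)$ is uniformly continuous on $\mathbf A_n$, so $\ell(s_k)$ converges to the right-hand side of (3). By (1), this limit is $\ell(s)$. Thus $s=\mathbf F_n(x)$.

**2° Their cluster points are invariant.** Let $\Pi(x)$ be compact. Its closed subsets $\overline{\mathrm{co}}\,\mathbf A_n(x)$ are then compact, so by 1° all $\mathbf F_n(x)$ exist and lie in $\Pi(x)$. This sequence has cluster points, all in $\Pi(x)$. Let $\bar x$ be any of them, and fix $\psi\in\mathbb G$ and $\ell\in X'$. Since $\ell\circ\psi\in X'$, equation (3), left invariance of Haar measure, and (2) give

$$
\begin{aligned}
\bigl|(\ell\circ\psi-\ell)(\mathbf F_n(x))\bigr|
&=\frac1{|\mathbf A_n|}\Bigl|\int_{\psi\mathbf A_n}\ell(\phi x)\,|d\phi|-\int_{\mathbf A_n}\ell(\phi x)\,|d\phi|\Bigr|\\[2pt]
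&\le\frac{|\psi\mathbf A_n\,\triangle\,\mathbf A_n|}{|\mathbf A_n|}\,\max_{\Pi(x)}|\ell|\;\longrightarrow\;0.
\end{aligned}
$$

By (1), $\ell(\psi\bar x)=\ell(\bar x)$. As $X'$ separates points, $\psi\bar x=\bar x$.

**3° The inequality.** Given $f$, let $t$ be the supremum in (4). The set $\{z\in\Pi(x)\mid f(z)\le t\}$ is closed, convex and contains $\mathbb G(x)$. It therefore equals $\Pi(x)$, and contains $\bar x$. Cluster points are precisely the limits of subnets, and include all limits of subsequences, so (i) and (ii) are proved.

**4° Invariant minimizers.** The set $X_{\mathbb G}=\bigcap_\phi\ker(\phi-\mathrm{id})$ is a closed linear subspace. The lsc function $g$ attains its minimum over the compact set $K$ at some point $y$. Since $K$ is closed, convex and invariant, $\Pi(y)$ is a closed subset of $K$, and hence compact. By (i), there is a $\bar y\in K\cap X_{\mathbb G}$ with $g(\bar y)\le\sup_\phi g(\phi y)=g(y)$. That proves (5).

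**5° Extreme minimizers.** Let $g$ be linear, and let $C$ be either of the non-empty compact convex sets $K$ and $K\cap X_{\mathbb G}$. Form a well-ordered family $(h_\alpha)$ that lists $g$ first, and then all elements of $X'$. Define recursively

$$
D_\alpha:=C\cap\bigcap_{\beta<\alpha}C_\beta
\qquad\text{and}\qquad
C_\alpha:=\text{set of minimizers of }h_\alpha\text{ on }D_\alpha .
$$

By compactness and lower semi-continuity, the sets $C_\alpha$ are non-empty, compact and decreasing. They hence have a common point $z$, which minimizes $g$ on $C$.

Suppose $z=\lambda a+(1-\lambda)b$, with $a,b\in C$ and $0<\lambda<1$. If $a,b\in D_\alpha$, then $h_\alpha(a)$ and $h_\alpha(b)$ are at least $h_\alpha(z)$, and have weighted mean $h_\alpha(z)$. Both therefore equal $h_\alpha(z)$, also if this value is $\infty$, and so $a,b\in C_\alpha$. By transfinite induction, this holds for every $\alpha$. In particular, $\ell(a)=\ell(b)$ for all $\ell\in X'$. Thus $a=b$, and $z$ is an extreme point of $C$. ∎

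## Appendix B. Proofs for Section 4

*Proof of Proposition 4(i).* Let $X\subset\mathbf L_2(\mathbb R)$ be the span of the indicator functions of bounded intervals, with the $\mathbf L_2$ norm. Let $\mathbb R$ act by $(\phi z)(t):=z(t-\phi)$. The action is jointly continuous, since

$$\|\phi z-\phi_0z_0\|\le\|z-z_0\|+\|\phi z_0-\phi_0z_0\|$$

and translation is continuous in $\mathbf L_2$. Choose $x:=\mathbb 1_{[0,1]}$, and suppose $z=\mathbf F_n(x)$ exists in $X$ for some $n\ge1$. Integration over a bounded interval $I$ is a continuous linear functional, so (3) and Fubini's theorem show

$$
\int_I z(t)\,dt=\int_I\frac{|[0,n]\cap[t-1,t]|}{n}\,dt .
$$

Since $I$ is arbitrary, $z(t)=t/n$ for almost all $t\in[0,1]$. That is impossible for a step function. ∎

*Proof of Proposition 4(ii).* Here $\mathbb G$ is discrete, with identity $e$, and $|\cdot|$ is counting measure.

**1°** Let $X$ be the space of all real-valued functions on the power set of $\mathbb G$, with the product topology. It is complete, locally convex and Hausdorff. Define a linear action by $(\phi z)(S):=z(\phi^{-1}S)$ for $S\subset\mathbb G$. Each $\phi$ permutes coordinates and $\mathbb G$ is discrete, so the action is jointly continuous. For $x(S):=\mathbb 1\{e\in S\}$, we have

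$$
(\phi x)(S)=\mathbb 1\{\phi\in S\}\qquad\text{and}\qquad \mathbf F_n(x)(S)=\frac{|\mathbf A_n\cap S|}{|\mathbf A_n|}.
$$

The orbitope $\Pi(x)$ is a closed set of $[0,1]$-valued functions, and is compact by Tychonoff's theorem.

**2°** Every Følner sequence satisfies $|\mathbf A_n|\to\infty$. Otherwise, there is an $m$ with $|\mathbf A_n|\le m$ for infinitely many $n$. Choose distinct $\psi_0,\dots,\psi_m\in\mathbb G$. By (2), one such $n$ satisfies $|\psi_i\mathbf A_n\triangle\mathbf A_n|<1$, and hence $\psi_i\mathbf A_n=\mathbf A_n$, for all $i$. For any $\phi\in\mathbf A_n$, the set $\mathbf A_n$ then contains the $m+1$ distinct elements $\psi_i\phi$, a contradiction.

**3°** Consider any subsequence of $(\mathbf A_n)$. By 2°, it has a further subsequence $(B_k)$ with
$$|B_k|\ge3\,(|B_1|+\dots+|B_{k-1}|).$$
The sets $E_k:=B_k\setminus(B_1\cup\dots\cup B_{k-1})$ are disjoint, and $|E_k|\ge\frac23|B_k|$. For $S:=E_2\cup E_4\cup\cdots$, it follows that

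$$
\frac{|B_k\cap S|}{|B_k|}\ge\frac23\quad\text{for even }k
\qquad\text{and}\qquad
\frac{|B_k\cap S|}{|B_k|}\le\frac13\quad\text{for odd }k.
$$

The coordinate $\mathbf F_n(x)(S)$ therefore does not converge along the given subsequence, and neither does $\mathbf F_n(x)$. ∎
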